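\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}_p}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\rect}{box}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Region Detection in Gaussian Markov Fields: \\ The Lower Bound without Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples are needed to recover the regions of constant coupling in a planar Gaussian Markov field. Soloveychik and Tarokh derived a lower bound for this problem from Fano's inequality and a large deviation principle for convex polyominoes. We give an elementary proof. For fixed model parameters, which is the setting of their theorem, the bound follows from the fact that at least one sample is needed. We then let the degree and the couplings vary with the dimension, so that the bound can be arbitrarily large. If the number of admissible partitions is exponential in the boundary length, then almost every partition can be altered inside a square of bounded size, and a two-point test gives the bound with any value of the constant. We verify this growth condition on explicit families and show that it cannot be dropped.
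\end{abstract}

\begin{IEEEkeywords}
Model selection, Gaussian graphical models, region detection, two-point method, convex polyominoes.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Learning Regions in Markov Random Fields}
Recovering all the edges of a sparse graphical model on $p$ vertices takes a number of samples that grows at least logarithmically in $p$ \cite{santhanam,anandkumar}. Soloveychik and Tarokh \cite{region} proposed a coarser goal for networks deployed in the plane. The domain is divided into a few regions, each with its own coupling parameter, and only this division has to be found.

Their main information-theoretic result \cite[Theorem 2]{region} is a lower bound of order $p^{-2\xi}$ on the sample complexity, where $p^{\xi}$ is the order of the width of the lattice on which the regions are drawn. Its proof applies Fano's inequality and therefore needs the number of admissible shapes near a given curve. That number comes from a large deviation principle developed in a companion article \cite{ldp}, and the constant in the bound is the value of a variational problem.

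\subsection{Our Contribution}
We prove this theorem without the large deviation principle and without the variational problem. First, we observe that the parameters in \cite{region} do not depend on $p$. The bound then tends to zero, and the statement reduces to $n\geqslant 1$.

Second, since this observation does not explain how the bound depends on the parameters, we also treat degrees and couplings that vary with $p$. The idea is to tile the plane by blocks of bounded size and to record a short summary of each region in each block. There are far fewer summaries than partitions, and partitions with equal summaries can exchange the contents of a block. Hence almost every partition has a competitor that differs from it in a single block, and a detector has to tell the two apart. This argument gives more than the original bound, since the constant may be taken arbitrarily large. The other results of \cite{region}, on full graph recovery and on a greedy algorithm, are not considered here.

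Sections \ref{sec:setup} and \ref{sec:assm} describe the model. Section \ref{sec:main} states the theorem and relates it to earlier work, and Section \ref{sec:concl} concludes. The proof occupies Appendices \ref{app:splice} and \ref{app:proof}. Appendix \ref{app:examples} contains two examples, which the proof does not use.

\section{Setup and Notation}
\label{sec:setup}

\subsection{Gaussian Markov Fields}
Let $G$ be a graph whose $p$ vertices are points of the plane, each lying in one of the regions $\F_1,\dots,\F_S$. A sample is a vector $\x\sim\mathcal{N}(0,\J^{-1})$ with precision matrix $\J=\I+\W$, where $\W$ is symmetric and supported on the edges of $G$. An edge inside $\F_s$ has weight $\theta_s>0$. Put
\begin{equation}
\underline{\theta}=\min_s\theta_s,\qquad \bar\theta=\max_s\theta_s,\qquad \Delta=\bar\theta-\underline{\theta}.
\end{equation}
An edge between $\F_s$ and $\F_t$ carries the average of $\theta_s$ and $\theta_t$, or any other weight in $[\underline{\theta},\bar\theta]$ determined by $s$ and $t$.

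\subsection{Convex Polyominoes}
A \emph{path} is a sequence of cells of the square lattice in which consecutive cells share a side. It is \emph{monotone} if it never steps in two opposite directions. A \emph{convex polyomino} (CPM) is a finite, nonempty, path-connected set of cells that meets each row and each column in an interval, possibly empty. For a set of cells $Z$, we write $|Z|$ for the number of its cells, $\per(Z)$ for the number of cell sides separating it from its complement, and $\rect(Z)$ for the smallest lattice rectangle containing it.

\section{Structural Assumptions}
\label{sec:assm}

\subsection{Spatial and Spectral Structure}
We work under the assumptions of \cite{region}. The quantities $S$, $\eta$, $\rho$, $\xi$, $\nu_s$, $\beta_s$ are positive constants.

\noindent\textbf{[A1] Regions.} A connected domain $\F$ of area $A=p/\eta$ is fixed on the square lattice of width $r=\rho A^{\xi}$, where $\xi\leqslant\frac12$. It is cut into CPMs $\F_1,\dots,\F_S$ of areas $A_s=\nu_sA$ and perimeters $\beta_s\sqrt{A_s}$, where $\beta_s>4$. The vertices are spread uniformly over $\F$ with density $\eta$.

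\noindent\textbf{[A2] Degrees.} The graph is $d$-regular.

\noindent\textbf{[A3] Locality.} If $U$ is the vertex set of a square of side at least $r$, then the number of edges leaving $U$ is $\ll d\sqrt{|U|}$.

\noindent\textbf{[A4] Correlation decay.} $d\bar\theta<1$.

Thus $\F$ consists of $m$ cells holding $k$ vertices each, exactly or in expectation, where
\begin{equation}
\label{eq:mk}
m=\rho^{-2}(p/\eta)^{1-2\xi},\qquad k=\rho^2\eta^{1-2\xi}p^{2\xi}.
\end{equation}
From now on lengths and areas are measured in cells. Every region then has perimeter at most $\bar\beta\sqrt m$, where $\bar\beta=\max_s\beta_s$. As in \cite{region}, rounding of the prescribed areas and perimeters is suppressed.

\subsection{Problem Formulation and Performance Measure}
Let $\R$ be the family of all partitions $R=(\F_1,\dots,\F_S)$ allowed by [A1]. We assume $|\R|\geqslant2$, since otherwise there is nothing to detect. The partition $R$ is drawn uniformly from $\R$, and then $G$ is drawn uniformly among the admissible graphs. The conditions on the vertices and edges do not involve the cut, so $G$ is independent of $R$.

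A detector receives $n$ i.i.d.\ samples $\mathcal{X}^n$ and returns a partition $\widehat R$. We also let it see the unweighted graph $G$ with the vertex positions, which only strengthens a lower bound. Its error probability is
\begin{equation}
\Prob_e^R=\frac1{|\R|}\sum_{R\in\R}e(R),\qquad e(R)=\Prob_R\big[\widehat R\neq R\big],
\end{equation}
where $\Prob_R$ is the law of $(G,\mathcal{X}^n)$ given $R$.

\section{Lower Sample Complexity Bounds}
\label{sec:main}

\subsection{The Main Result}

\begin{theorem}[Necessary Number of Samples]
\label{th:main}
Assume [A1]--[A4] and one of the following:
\begin{itemize}
\item[(a)] $d,\theta_1,\dots,\theta_S$ do not depend on $p$;
\item[(b)] $d,\theta_1,\dots,\theta_S$ depend on $p$ arbitrarily, and for some constant $\gamma>0$ and all large $p$,
\begin{equation}
\label{eq:growth}
\log|\R|\geqslant\gamma\sqrt m.
\end{equation}
\end{itemize}
If a detector achieves $\Prob_e^R\to0$ as $p\to\infty$, then
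\begin{equation}
\label{eq:lambda}
\Lambda:=ndk\left(\frac{\Delta}{1-d\bar\theta}\right)^2\longrightarrow\infty.
\end{equation}
In particular, for every choice of positive constants $C(\beta_s)$ and all large $p$,
\begin{equation}
\label{eq:main}
n\geqslant\frac1{p^{2\xi}}\left[\frac1d\,\min_s\ \min_{t\neq s:\ \partial\F_s\cap\partial\F_t\neq\emptyset}\ \frac{C(\beta_s)}{\left(\frac{\theta_s-\theta_t}{1-d\bar\theta}\right)^2\beta_s\nu_s^{1/2}}\right],
\end{equation}
where the adjacent pairs may be read from any member of $\R$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

Case (a) is Theorem 2 of \cite{region}, where the bracket in \eqref{eq:main} is independent of $p$. Case (b) includes weak contrasts $\Delta\to0$, for which the right-hand side of \eqref{eq:main} can grow at any rate.

Condition \eqref{eq:growth} is automatic for $\xi=\frac12$, when $m$ is constant. For $\xi<\frac12$ it is a weak form of the estimate $C(\beta_s)\sqrt m$ for the logarithm of the number of shapes, which \cite{region} inserts into Fano's inequality. The value of $\gamma$ plays no role, so a crude count is enough to check it. Appendix \ref{app:examples} shows that \eqref{eq:growth} holds as soon as a single admissible partition has a diagonal interface of length proportional to $\sqrt m$, and that such domains exist for all $\nu_s$ and all $\beta_s>4$. It also exhibits a rigid domain on which \eqref{eq:main} fails for varying couplings. Some hypothesis on $\R$ is therefore unavoidable in case (b).

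\subsection{Related Works}
The model and the bound \eqref{eq:main} are due to Soloveychik and Tarokh, and we know of no other proof than theirs \cite{region,ldp}. The divergence computation in Lemma \ref{lem:test} is the one in \cite[Appendix D]{region}, repeated for completeness. The two-point method is Le Cam's \cite{yu}, and we use it through the inequality of Bretagnolle and Huber \cite{bh}. Testing arguments have given lower bounds for several neighboring problems, including the detection of a correlated patch in white noise \cite{arias}, of a change in a graphical model \cite{gangrade}, and of a partition of a graph by mean values \cite{partition}.

The combinatorial step adapts a classical pigeonhole argument: when patterns outnumber their possible borders, two patterns share a border and can replace each other. It goes back at least to Moore's Garden of Eden theorem \cite{moore}. In symbolic dynamics it shows that a shift of finite type with positive entropy has two points that differ at finitely many sites \cite[Proposition 2.1]{schmidt}. Local modifications of lattice clusters also underlie pattern theorems \cite{madras}. In our setting the entropy is carried by the boundaries alone, and the replacement must respect the global constraints of convexity, area and perimeter.

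\section{Conclusion}
\label{sec:concl}
The lower bound for region detection does not require the asymptotic enumeration of convex polyominoes. With fixed parameters it says that one sample is necessary. With varying parameters, in any family satisfying \eqref{eq:growth}, it expresses the cost of deciding the labels of a bounded number of cells, and the factor $p^{2\xi}$ is the order of the number of vertices in a cell.

\appendices

\section{Splicing Convex Polyominoes}
\label{app:splice}
We begin with two known descriptions of convexity, by paths \cite{castiglione} and by perimeter \cite{guttmann}.

\begin{lemma}
\label{lem:convex}
For a finite nonempty set of cells $Z$, the following are equivalent:
\begin{itemize}
\item[(i)] $Z$ is a CPM;
\item[(ii)] any two cells of $Z$ are joined by a monotone path in $Z$;
\item[(iii)] $Z$ is connected and $\per(Z)=\per(\rect(Z))$.
\end{itemize}
\end{lemma}
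\begin{proof}
A path that is not monotone leaves some row or column and returns to it. In a CPM this detour can be replaced by a straight segment, so shortest paths are monotone. Conversely, a monotone path between two cells of one row or column is straight. Thus (i) and (ii) are equivalent. A connected set meets every row and column of its box, and each maximal run of cells in a row or column contributes two sides to the perimeter. Thus (i) and (iii) are equivalent.
\end{proof}

By (ii), a nonempty intersection of a CPM with a lattice square is again a CPM.

\begin{definition}
The \emph{rim} of a lattice square $B$ consists of its first and last rows and columns. The \emph{type} of a CPM $Z$ in $B$ consists of the number $|Z\cap B|$, the rectangle $\rect(Z\cap B)$, and the set of rim cells that belong to $Z$.
\end{definition}

\begin{lemma}[Splicing]
\label{lem:splice}
If two CPMs $Z$ and $Z'$ have the same type in $B$, then $Y=(Z\setminus B)\cup(Z'\cap B)$ is a CPM with the same area and perimeter as $Z$.
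\end{lemma}
\begin{proof}
We may assume that $Z\cap B$ and $Z'\cap B$ are nonempty. They are CPMs with the same area and box, hence with the same perimeter. They touch $Z\setminus B$ along the same sides, because they agree on the rim. Therefore $Y$ has the same area, box and perimeter as $Z$. From any cell of $Z\setminus B$, follow a path in $Z$ until it first enters $B$. It does so at a rim cell, which lies in the connected set $Z'\cap B$. So $Y$ is connected, and it is a CPM by Lemma \ref{lem:convex}(iii).
\end{proof}

Fix an integer $w\geqslant2$ and tile the lattice by a grid of $w\times w$ squares, called \emph{blocks}. Put
\begin{equation}
\label{eq:N}
h=\frac{\bar\beta\sqrt m}{w}+8,\qquad N=\left(m\,w^{58h}\right)^S.
\end{equation}

\begin{lemma}[Nearby Competitors]
\label{lem:perm}
There is a permutation $\sigma$ of $\R$ with at most $N$ fixed points such that, for every $R$, the partitions $R$ and $\sigma R$ agree outside a single block.
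\end{lemma}
\begin{proof}
Call two members of $\R$ equivalent if, for every $s$, their $s$-th regions have the same type in every block. In each class with at least two members, choose a block $B$ on which the members do not all agree, and order their distinct restrictions to $B$ cyclically. Let $\sigma$ replace the restriction to $B$ by the next one. The result is a partition of $\F$, and by Lemma \ref{lem:splice} it belongs to $\R$ and to the same class. Thus $\sigma$ permutes the class without fixed points. Let $\sigma$ fix the classes with one member.

It remains to show that there are at most $N$ classes. It suffices to show that one region $Z$ has at most $mw^{58h}$ possible lists of types. Let $Z^*$ be the set of blocks that meet $Z$. By Lemma \ref{lem:convex}(ii), it is a CPM on the grid of blocks. An interval of $u$ columns meets at most $u/w+2$ columns of blocks, and likewise for rows. So by Lemma \ref{lem:convex}(iii) the boundary of $Z^*$ has at most $\per(Z)/w+8\leqslant h$ steps. The set $Z^*$ is determined by the leftmost block of its bottom row, which meets $\F$, and by these steps. This leaves at most $m4^h$ choices for $Z^*$.

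Suppose that a block $B\in Z^*$ has no corner on the boundary of $Z^*$. Then $Z$ meets all four diagonal neighbors of $B$. A monotone path in $Z$ between the two upper neighbors crosses every column of $B$ above $B$, and a monotone path between the two lower neighbors does so below $B$. Hence $B\subset Z$, and the type in $B$ is determined.

At most $4h$ blocks of $Z^*$ remain. In each of them a type is given by an area and six intervals, two for the box and four for the rim. Each of these seven items takes at most $w^2$ values. The number of lists is therefore at most $m4^h(w^{14})^{4h}\leqslant mw^{58h}$.
\end{proof}

\section{Information-Theoretic Lower Bound for Region Detection}
\label{app:proof}
We use the Bretagnolle--Huber inequality \cite{bh}, \cite[Lemma 2.6]{tsybakov}: for probability measures $\Prob$, $\Prob'$ and any event $E$,
\begin{equation}
\label{eq:bh}
\Prob[E]+\Prob'[E^c]\geqslant\tfrac12\exp\big(-D(\Prob\,\|\,\Prob')\big),
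\end{equation}
where $D$ is the Kullback--Leibler divergence.

\begin{lemma}[Two-Point Bound]
\label{lem:test}
If distinct $R,R'\in\R$ differ in at most $q$ cells, then every detector satisfies $e(R)+e(R')\geqslant\frac12\exp(-q\Lambda)$.
\end{lemma}
\begin{proof}
Fix $G$, let $U$ be the set of vertices in those cells, and let $\J,\J'$ be the two precision matrices. The matrix $\M=\J-\J'$ has at most $2d|U|$ nonzero entries, each of absolute value at most $\Delta$. By diagonal dominance, the eigenvalues of $\J$ and $\J'$ are at least $1-d\bar\theta$. The sum of the two divergences between $\mathcal{N}(0,\J^{-1})$ and $\mathcal{N}(0,\J'^{-1})$ is
\begin{equation}
\tfrac12\Tr\big(\M(\J'^{-1}-\J^{-1})\big)=\tfrac12\big\|\J^{-1/2}\M\J'^{-1/2}\big\|_F^2\leqslant\frac{d|U|\Delta^2}{(1-d\bar\theta)^2}.
\end{equation}
The graph has the same law under $R$ and $R'$, and $\mathbb{E}|U|\leqslant qk$. Multiplying by $n$ and averaging over $G$ gives $D(\Prob_R\,\|\,\Prob_{R'})\leqslant q\Lambda$. Now apply \eqref{eq:bh} to $E=\{\widehat R\neq R\}$.
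\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Case (a).} If $n=0$, then $\widehat R$ is independent of $R$, and $\Prob_e^R\geqslant1-1/|\R|\geqslant\frac12$. The same holds if $\Delta=0$. Hence $\Delta>0$ and $n\geqslant1$ for large $p$. Since $k\to\infty$, we obtain \eqref{eq:lambda}.

\emph{Case (b).} Apply Lemma \ref{lem:test} to $R$ and $\sigma R$, and sum over all $R$ that are moved by $\sigma$. Each of their error probabilities appears twice, so
\begin{equation}
\label{eq:finite}
\Prob_e^R\geqslant\frac14\left(1-\frac{N}{|\R|}\right)\exp(-w^2\Lambda).
\end{equation}
Choose the constant $w$ so that $58S\bar\beta(\log w)/w\leqslant\gamma/2$. Then $\log N\leqslant\frac\gamma2\sqrt m+O(1+\log m)$. If $\xi<\frac12$, then $m\to\infty$, so \eqref{eq:growth} gives $N/|\R|\to0$, and \eqref{eq:finite} forces $\Lambda\to\infty$. If $\xi=\frac12$, then $m$ is constant. Summing Lemma \ref{lem:test} along any cyclic ordering of $\R$ gives $\Prob_e^R\geqslant\frac14\exp(-m\Lambda)$, and again $\Lambda\to\infty$.

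\emph{Derivation of \eqref{eq:main}.} Since $\F$ is connected, a chain of at most $S$ adjacent regions leads from the smallest coupling to the largest. Some adjacent pair therefore has $|\theta_s-\theta_t|\geqslant\Delta/S$. By \eqref{eq:mk}, the right-hand side of \eqref{eq:main} is then at most
\begin{equation}
\frac n\Lambda\cdot S^2\rho^2\eta^{1-2\xi}\max_s\frac{C(\beta_s)}{\beta_s\nu_s^{1/2}},
\end{equation}
which is less than $n$ for large $p$.
\end{proof}

\begin{rem}
Splicing preserves the area and the perimeter of every region. The proof therefore applies to any family defined by conditions on these numbers, provided the perimeters are $O(\sqrt m)$. Nor does Lemma \ref{lem:perm} need the CPMs to cover $\F$. So \eqref{eq:lambda} also holds, under (a) or (b), for a single CPM placed on a background with a second coupling parameter.
\end{rem}

\section{The Growth Condition}
\label{app:examples}
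Throughout this appendix $\xi<\frac12$ and $S\geqslant 2$.

\subsection{Families with a Diagonal Interface}
Call a $5\times5$ square, with cells $(x,y)\in\{1,\dots,5\}^2$, \emph{diagonal} for a partition if the cells with $x+y\leqslant5$ belong to one region and all the others to a second region. Exchange the labels of $(3,2)$ and $(2,4)$. The row lengths of the first piece change from $(4,3,2,1,0)$ to $(4,2,2,2,0)$. Both pieces remain CPMs and keep their types, so by Lemma \ref{lem:splice} the partition stays in $\R$. Consequently, one partition with $j$ disjoint diagonal squares gives $|\R|\geqslant2^j$.

We now construct a domain with $j$ proportional to $\sqrt m$, for arbitrary $\nu_s$ and $\beta_s>4$. Let $\tau=\lfloor\varepsilon\sqrt m\rfloor$, where $\varepsilon>0$ is a small constant and $m$ is large. Consider a region of prescribed area $a=\nu_sm$ and even perimeter $\ell=\beta_s\sqrt a$, and an integer $0\leqslant T\leqslant\tau^2$. Let $u$ be the least positive integer with $uv\geqslant a+T$, where $v=\ell/2-u$. It exists for small $\varepsilon$, because the largest such product is at least $\beta_s^2a/16-1$. The surplus $uv-a-T$ is less than $\ell/2$, and $u,v\geqslant2a/\ell\geqslant2\tau$ for small $\varepsilon$.

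From a $\tau\times\tau$ corner of the $u\times v$ rectangle remove a Young diagram of $T$ cells. From the opposite corner remove the surplus, as a Young diagram inside a square of side $\lceil\sqrt\ell\rceil=o(\tau)$. The two cuts share no row or column, so what remains is a CPM of area $a$ and perimeter $\ell$.

For $\F_1$, let the first cut be the triangular staircase with $T=\tau(\tau+1)/2$ at the upper right corner. For $\F_2$, let it be the staircase with $T=\tau(\tau-1)/2$ at the lower left corner. Place the two rectangles so that they overlap exactly in these $\tau\times\tau$ corners. The two regions split the overlap along its diagonal, which carries $\lfloor\tau/5\rfloor$ disjoint diagonal squares. Build the other regions with $T=0$, attach them one after another on the right, and let $\F$ be the union. Then $|\R|\geqslant2^{\lfloor\tau/5\rfloor}$, which gives \eqref{eq:growth}. The shapes of $\F_1$ obtained in this way are distinct, so the same bound holds for the number of CPMs with its area and perimeter.

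\subsection{A Rigid Family}
Let $\F$ have width $4u$ and height $u$, and let $S=2$, $\nu_s=\frac12$ and $\beta_s=3\sqrt2>4$. Each region has area $2u^2$ and perimeter $6u$. If its box has height $y\leqslant u$, then $2u^2\leqslant y(3u-y)$, which forces $y=u$ and makes the region a $2u\times u$ rectangle. So $\R$ consists of the two labelings of the left and right halves of $\F$.

Fix $d$, place $k$ vertices in each cell, and take $\xi=\frac1{10}$, $\theta_1=\delta$ and $\theta_2=2\delta$ with $\delta=p^{-1/5}$. The right-hand side of \eqref{eq:main} is then of order $p^{1/5}$. Expanding $(\I+\W)^{-1}$ gives $\mathbb{E}x_i^2=1+\sum_j\W_{ij}^2+O(\delta^3)$. Consider the statistic
\begin{equation}
H=\sum_{i\text{ in the left half}}x_i^2\ -\sum_{i\text{ in the right half}}x_i^2.
\end{equation}
By [A3], only $o(p)$ edges cross the cut. Hence, for every admissible graph, $H$ has mean $\pm(\frac32+o(1))dp\delta^2$, of order $p^{3/5}$, with the sign determined by the labeling. Its variance is at most $2p\|\J^{-1}\|^2=O(p)$. By Chebyshev's inequality, the sign of $H$ recovers the partition from a single sample with probability tending to one. Thus \eqref{eq:growth} cannot be removed from case (b).

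\end{document}
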